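# Pricing with Vanishing Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contextual pricing model of Xu and Wang (2023), price sensitivity is linear in the features. Their $O(\sqrt{dT\log T})$ regret bound needs the sensitivity to exceed a constant $C_\beta$, and they ask whether this assumption can be removed. We determine what removing it costs.

Suppose that the parameters are sparse and that the inverse sensitivity has only a bounded $\alpha$-th moment. The minimax exponent of $T$ then depends on the noise distribution. It is $1/\alpha$, for $\alpha\in[1,2]$, if the hazard rate at zero is below one. Otherwise it is $\alpha/(2\alpha-1)$ for every $\alpha\ge1$, so no finite moment restores $\sqrt T$ regret.

Under the original assumptions, we find the minimax regret jointly in $d$, $T$ and $C_\beta$, up to a factor $\sqrt{\log T}$. It can be quadratic in $1/C_\beta$. We also identify the cost of small sensitivities with a metric entropy of the parameter set.

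## 1 Introduction

A seller of differentiated products must learn how much customers like each product and how strongly they react to its price. Xu and Wang (2023) let both depend on the features, in the following protocol.

> **Contextual pricing.** For $t=1,\dots,T$:
> 1. The seller observes a context $x_t\in\mathbb R^d$ and posts a price $p_t\ge0$.
> 2. The demand is $D_t\sim\mathrm{Ber}\big(S(\beta_tp_t-u_t)\big)$, where $u_t=x_t^\top\theta^*$ and $\beta_t=x_t^\top\eta^*$.
> 3. The seller observes $D_t$ and earns $p_tD_t$.

The vectors $\theta^*,\eta^*$ are unknown. The link $S$ is a known survival function with density $f$. Equivalently, the customer's valuation is $(u_t+N_t)/\beta_t$, where $N_t$ has density $f$.

The optimal price and revenue are both of order $1/\beta_t$, so the least elastic products are the most valuable. Existing guarantees limit them by assuming $\beta_t>C_\beta$, which we call an *elasticity floor*.

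Xu and Wang prove $O(\sqrt{dT\log T})$ regret with $C_\beta$ treated as a constant. For the logistic link, the constant in their proof is exponential in $1/C_\beta$. Their Section 6 argues by rescaling that regret should be proportional to $1/C_\beta$, and asks for guarantees that dispense with the floor.

**Our setting.** We keep their demand model. We either replace the floor by a bound on the $\alpha$-th moment of $1/\beta_t$, or treat $C_\beta$ as a parameter alongside $d$ and $T$.

### 1.1 Contributions

1. **A phase transition without a floor** (Theorems 4.1 and 4.5). Let the parameters be $s$-sparse, let $d>T$, and let the $\alpha$-th moment of $1/\beta_t$ be at most $K^\alpha$. Up to logarithms, the minimax regret is $Ks^{1-\chi}T^\chi$, where
$$
\chi=\begin{cases}1/\alpha&\text{if } f(0)<S(0)\text{ and }1\le\alpha\le2,\\ \alpha/(2\alpha-1)&\text{if } f(0)\ge S(0)\text{ and }\alpha\ge1.\end{cases}
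$$
For $N(0,\sigma^2)$ noise and $\alpha=2$, the rate is $\sqrt T$ when $\sigma>\sqrt{2/\pi}$ and $T^{2/3}$ otherwise. Less noise thus makes pricing harder. In fixed dimension, the exponent is $1/\alpha$ for every link and every $\alpha\in[1,2]$.

2. **The dependence on the floor** (Theorems 4.2 and 4.6). Under the assumptions of Xu and Wang, the minimax regret is
$$
\frac1{C_\beta}\min\Big\{T,\ \min\{\sqrt{dT},T^{2/3}\}+\Psi\Big\},\qquad \Psi:=d\log\Big(1+\frac{\sqrt T}{dC_\beta}\Big),\tag{1}
$$
up to constants and a factor $\sqrt{\log T}$ on $\sqrt{dT}$. Our contribution here is the dependence on $C_\beta$. For $d\ge T$ and $T^{-1/2}\le C_\beta\le T^{-1/6}$, the regret is $\Theta(\sqrt T/C_\beta^2)$. Even for $d=4$, no bound $g(T)/C_\beta$ with $g(T)=o(T)$ holds for all floors.

3. **Which feature sets are hard** (Theorems 4.2 and 4.7). For arbitrary feature and parameter sets, the role of $\Psi$ is played by the metric entropy of the parameter set in Thompson's metric. This is doubly logarithmic in $1/C_\beta$ for polytopes of features, and can be logarithmic for curved sets.

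### 1.2 Technical Novelty

**Hidden inelastic products.** When $f(0)\ge S(0)$, a popular product at its optimal price sells exactly as often as some unpopular product whose customers barely react to price. The second product is badly underpriced, yet ordinary sales data cannot reveal this. Searching for it produces the exponent $\alpha/(2\alpha-1)$.

**Matching the sale probability.** The optimal sale probability depends on $u_t$ but not on $\beta_t$. Our algorithm prices so that its forecast meets this target, and experiments only to learn $u_t$. Hence $\Psi$ enters (1) additively.

**A splitting lemma.** If a posterior is spread over well-separated parameters, some context splits it into two substantial parts with different optimal prices. Since information about $\eta^*$ always costs regret, this gives an entropy lower bound with no convexity assumption.

## 2 Related Works

**Contextual pricing.** Ban and Keskin (2021), Wang, Talluri and Li (2021), and Zhao, Jiang and Yu (2024) study feature-dependent sensitivity with prices in a fixed bounded interval.

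The closest results on the floor concern multinomial logit demand. For fixed assortment size, Erginbas, Courtade and Ramchandran (2025) obtain regret $\tilde\Theta(d\sqrt T/C_\beta)$. Their lower bound concerns a seller who also chooses among items. Zhang et al. (2026) obtain a leading term $\tilde O(\sqrt{dT}/C_\beta)$, which covers single-product logit pricing. Both assume a known floor. We know of no earlier rates for this model under a moment condition on $1/\beta_t$.

| Setting | Earlier upper bound | Earlier lower bound | This work |
|---|---|---|---|
| Floor $C_\beta$ | $C(C_\beta)\sqrt{dT}$; leading term $\sqrt{dT}/C_\beta$ for logit | $\sqrt{dT}/C_\beta$ for large $T$, by rescaling | Eq. (1), every link |
| Moment, $f(0)<S(0)$, $\alpha\le2$ | – | – | $T^{1/\alpha}$ |
| Moment, $f(0)\ge S(0)$, $d>T$ | – | – | $T^{\alpha/(2\alpha-1)}$ |

*Table 1: Single-product regret, with factors logarithmic in $d$ and $T$ omitted.*

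**Unknown scales and heavy tails.** Bubeck et al. (2019) and Tang, Wang and Zhang (2026) study scale-sensitive pricing without features. The exponent $1/\alpha$ is familiar from heavy-tailed bandits (Bubeck, Cesa-Bianchi and Lugosi, 2013). Jia et al. (2024) hide one exceptional context–action pair to limit variance adaptation in contextual bandits, and our hardest instance has a similar structure. Liu, Paes Leme and Schneider (2021) give covering-number upper bounds for pricing with additive losses.

**Borrowed tools.** Our lower bounds use the uninformative-price argument of Broder and Rusmevichientong (2012), Assouad's method, and staged refinement as in Weed, Perchet and Rigollet (2016). The splitting lemma uses the barycentric spanners of Awerbuch and Kleinberg (2008).

The weight update is a form of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007), and the Gaussian comparison follows Kakade and Ng (2004). Bu, Simchi-Levi and Wang (2022) use price randomization to separate two parts of a demand model.

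## 3 Problem Setup

### 3.1 Notations

The horizon $T\ge2$ is known. Contexts may depend on the parameters and on past observations. Throughout, $u_t\in[0,1]$ and $\beta_t\in(0,1]$. We call $\beta_tp-u_t$ the *index* of the price $p$.

The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ involve only $S$ and, where it appears, $\alpha$. We write $\mathbf e_0,\mathbf e_1,\dots$ for coordinate vectors and $\mathrm{kl}$ for Bernoulli relative entropy.

### 3.2 Definitions

**Definition 3.1 (greedy price).** Let $j(u)=\arg\max_{q\ge0}qS(q-u)$. The optimal price in round $t$ is $j(u_t)/\beta_t$.

**Definition 3.2 (regrets).** The fraction of revenue lost in round $t$ is $\rho_t=\rho(u_t,\beta_tp_t)$, where
$$
\rho(u,q)=1-\frac{qS(q-u)}{j(u)S(j(u)-u)}.
$$
The regret and the relative regret are
$$
\mathrm{Regret}=\sum_t\frac{j(u_t)S(j(u_t)-u_t)}{\beta_t}\,\rho_t\asymp\sum_t\frac{\rho_t}{\beta_t},\qquad \mathrm{RelRegret}=\sum_t\rho_t .
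$$

The following facts hold under Assumption 3.4 below and are proved in Appendix A.1.

**Lemma 3.3.** For $u\in[0,1]$ and $q\ge0$:

1. $j$ is positive and $C^1$, with $0\le j'<1$. Also, $j(1)>1$ if and only if $f(0)<S(0)$.
2. $\rho(u,q)\asymp\min\{1,(q-j(u))^2\}$.
3. If $0<\tau\le1$ and $q'\ge(1+\tau)q$, then $\rho(u,q)+\rho(u,q')\gtrsim\tau^2$.

### 3.3 Assumptions

The first assumption is always in force. It is weaker than that of Xu and Wang.

**Assumption 3.4 (link).** $S$ is a log-concave $C^2$ survival function, and $f=-S'>0$.

Their remaining assumptions form the floor model.

**Assumption 3.5 (floor model).** The contexts and parameters lie in known subsets $\mathcal H_x,\mathcal H_\theta,\mathcal H_\eta$ of the Euclidean unit ball. On these sets, $x^\top\theta>0$ and $x^\top\eta>C_\beta$. Prices lie in $[j(0)/2,\ 2j(1)/C_\beta]$.

In this model, define Thompson's (1963) distance relative to $\mathcal H_x$ by
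$$
\mathrm{dist}(\eta,\eta')=\sup_{x\in\mathcal H_x}\Big|\log\frac{x^\top\eta}{x^\top\eta'}\Big|.
$$
Let $M$ be the largest size of a subset of $\mathcal H_\eta$ with pairwise distances at least $1$.

**Assumption 3.6 (moment model).** All entries of $x_t,\theta^*,\eta^*$ lie in $[-1,1]$, and each parameter has at most $s$ nonzero entries. For known $\alpha\ge1$ and $K\ge4$, and under every policy,
$$
\frac1T\sum_t\mathbb E\,\beta_t^{-\alpha}\le K^\alpha .
$$
Every price $p\ge0$ is allowed. The dense case is $s=d$.

## 4 Main Results

We first give one algorithm that attains all the upper bounds, and then construct the matching hard instances.

### 4.1 Algorithm

Put $W=j(0)+1$. A candidate $\phi=(\theta,\eta)$ makes two predictions:

- $U_t(\theta)$ is $x_t^\top\theta$ clipped to $[0,1]$.
- $Z_t(\phi,p)=\min\{bp-U_t(\theta),\,W\}$, where $b=x_t^\top\eta$ if this is positive and $b=1$ otherwise.

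> **Algorithm 1: Pricing with Discounts (PwD).**
>
> **Input:** priors $\mu_1$ on $\phi$ and $\nu_1$ on $\theta$; a cap $P\le\infty$ that is at least every optimal price; a rule for $\epsilon_t\le\frac12$; a small constant $\kappa=\kappa(S)>0$.
>
> For $t=1,\dots,T$:
> 1. Set $\hat u_t=\mathbb E_{\nu_t}U_t$ and the target index $a_t=j(\hat u_t)-\hat u_t$.
> 2. Let $G_t(p)=\mathbb E_{\mu_t}Z_t(\phi,p)$. The *list price* $\bar p_t$ is the smallest $p\ge j(0)$ with $G_t(p)\ge a_t$, capped at $P$. Set $\hat w_t=G_t(\bar p_t)$.
> 3. With probability $1-\epsilon_t$, post $\bar p_t$, keep $\nu_t$, and multiply $\mu_t$ by
> $$1+\kappa\big(D_t-S(\hat w_t)\big)\big(\hat w_t-Z_t(\phi,\bar p_t)\big).$$
> 4. Otherwise post $\bar p_t/2$, keep $\mu_t$, and multiply $\nu_t$ by
> $$1+\kappa\Big(S\big(\tfrac{\hat w_t-\hat u_t}2\big)-D_t\Big)\big(\hat u_t-U_t(\theta)\big).$$

The list price exists because $G_t$ is continuous, nondecreasing, and tends to $W>j(0)\ge a_t$. For $\kappa\le1/(2W+2)$, both multipliers lie in $[\frac12,\frac32]$ and have mean one. Hence $\mu_t$ and $\nu_t$ remain probability measures.

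If the list price has index $w$, half that price has index $(w-u_t)/2$. A discount therefore gives information about $u_t$, however small $\beta_t$ is.

### 4.2 Regret Upper Bounds

**Theorem 4.1.** In the moment model, put $\Lambda=s\log(dKT)$. Suitable versions of PwD achieve the following.

(a) For every link and $\alpha\ge1$,
$$\mathbb E\,\mathrm{Regret}\lesssim K\Lambda^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}}.$$

(b) If $f(0)<S(0)$ and $1\le\alpha\le2$,
$$\mathbb E\,\mathrm{Regret}\lesssim K\Lambda^{1-1/\alpha}T^{1/\alpha}.$$

(c) For every link and $1\le\alpha\le2$,
$$\mathbb E\,\mathrm{Regret}\lesssim K\big(d\log(dKT)\big)^{2-2/\alpha}T^{1/\alpha}.$$

**Theorem 4.2.** In the floor model, suitable tunings of PwD achieve

(a) $\ \mathbb E\,\mathrm{Regret}\lesssim C_\beta^{-1}\min\big\{T,\ \min\{\sqrt{dT\log T},T^{2/3}\}+\Psi\big\}$;

(b) $\ \mathbb E\,\mathrm{RelRegret}\lesssim\sqrt{dT\log T}+\log M$.

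(c) If the floor and the upper price limit are dropped, a single tuning achieves, for all $b\in(0,1]$,
$$\mathbb E\,\mathrm{RelRegret}\lesssim\sqrt{dT\log T}+d\log(1/b)+\mathbb E\,\#\{t:\beta_t<b\}.$$

Both theorems rest on two lemmas, proved in Appendices A.2 and A.3. Define the true index of the list price and the two estimation errors by
$$
w_t=\beta_t\bar p_t-u_t,\qquad \Delta_t=\hat w_t-\min\{w_t,W\},\qquad \delta_t=\hat u_t-u_t .
$$

**Lemma 4.3 (list price).** If $w_t\ge W$, then $|\Delta_t|\ge1$. If $|\Delta_t|<1$, then $|\beta_t\bar p_t-j(u_t)|\le|\Delta_t|+|\delta_t|$. Consequently, the mean of $\rho_t$ given the past and $x_t$ is $\lesssim\min\{1,\Delta_t^2+\delta_t^2\}+\epsilon_t$.

To measure how well the priors cover the truth, set
$$
\xi_t=\min\{1,|x_t^\top(\theta-\theta^*)|\},\qquad \zeta_t=\min\Big\{1,\ \xi_t+\frac{|x_t^\top(\eta-\eta^*)|}{\beta_t}\Big\},
$$
$$
H=\inf_Q\Big\{\mathrm{KL}(Q\|\mu_1)+\mathbb E\sum_t\mathbb E_Q\zeta_t^2\Big\},\qquad H_\theta=\inf_Q\Big\{\mathrm{KL}(Q\|\nu_1)+\mathbb E\sum_t\epsilon_t\mathbb E_Q\xi_t^2\Big\}.
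$$
The infima are over nonrandom distributions $Q$.

**Lemma 4.4 (estimation).**
$$\mathbb E\sum_t\Delta_t^2\lesssim H,\qquad \mathbb E\sum_t\epsilon_t\delta_t^2\lesssim H_\theta+\mathbb E\sum_t\epsilon_t\Delta_t^2.$$

For constant $\epsilon_t=\epsilon$, the two lemmas give
$$
\mathbb E\,\mathrm{RelRegret}\lesssim H+H_\theta/\epsilon+\epsilon T.\tag{2}
$$

*Proof of Theorem 4.1.* Take $P=\infty$. Let both priors be uniform over $s$-sparse parameters whose entries are multiples of $1/(sKT)$ in $[-1,1]$. Let $Q$ be the point mass at the truth rounded toward zero. Then $\zeta_t^2\le2/(KT\beta_t)$ and $\mathbb E\sum_t\beta_t^{-1}\le KT$, so $H,H_\theta\lesssim\Lambda$.

For any random $Y_t\in[0,1]$, Hölder's inequality gives
$$
\mathbb E\sum_tY_t/\beta_t\le KT^{1/\alpha}\Big(\mathbb E\sum_tY_t\Big)^{1-1/\alpha}.\tag{3}
$$

(a) The expected regret is always $\lesssim KT$, so assume $\Lambda\le T$. Use a constant $\epsilon$ and $Y_t=\min\{1,\Delta_t^2+\delta_t^2\}$. The lemmas and (3) give
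$$
\mathbb E\,\mathrm{Regret}\lesssim KT^{1/\alpha}(\Lambda/\epsilon)^{1-1/\alpha}+\epsilon KT .
$$
Choose $\epsilon=\frac12(\Lambda/T)^{(\alpha-1)/(2\alpha-1)}$.

(b) Discount expensive products more often, by taking
$$\epsilon_t=\tfrac12\min\{1,\bar p_t/\gamma\},\qquad \gamma=K(T/\Lambda)^{1/\alpha}.$$
Here $\hat w_t\ge a_t\ge j(1)-1>0$. Put $\Delta_0=\frac12\min\{1,j(1)-1\}$. If $|\Delta_t|\le\Delta_0$, then $\Delta_0\le w_t<W$. Therefore
$$
|\Delta_t|\le\Delta_0\quad\Longrightarrow\quad\beta_t\bar p_t\asymp1.\tag{4}
$$

Write $R_t=1/\beta_t$. The conditional expected regret of round $t$ is
$$
\lesssim\ \min\{R_t,R_t^2/\gamma\}+\gamma\Delta_t^2+\gamma\epsilon_t\delta_t^2.\tag{5}
$$
Indeed, the first term suffices if $R_t>\gamma$. The second suffices if $R_t\le\gamma$ and $|\Delta_t|>\Delta_0$. Otherwise (4) gives $\epsilon_t\asymp R_t/\gamma$, and Lemma 4.3 gives (5).

Since $\min\{R,R^2/\gamma\}\le R^\alpha\gamma^{1-\alpha}$, summing (5) and applying Lemma 4.4 gives $\mathbb E\,\mathrm{Regret}\lesssim K^\alpha T\gamma^{1-\alpha}+\gamma\Lambda$. This is the claim.

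(c) Appendix A.4 obtains (4) for every link by adding a few rounds at price zero. ∎

*Proof of Theorem 4.2.* (a) Take $P=j(1)/C_\beta$, so that all posted prices are admissible.

Given $N>0$ and $\|v\|_2\le1$, put $\sigma_0^2=\max\{1/d,N^{-1/2}\}$ and $\sigma_1^2=\min\{\sigma_0^2,d/N\}$. Then
$$
\mathrm{KL}\big(\mathcal N(v,\sigma_1^2I)\,\|\,\mathcal N(0,\sigma_0^2I)\big)+N\sigma_1^2\le\frac1{2\sigma_0^2}+d\log\frac{\sigma_0}{\sigma_1}+N\sigma_1^2\lesssim d\log\Big(1+\frac{\sqrt N}d\Big).
$$
The last step follows by treating $\sqrt N\le d$ and $\sqrt N>d$ separately.

Use this Gaussian prior with $N=T/C_\beta^2$ for both components of $\mu_1$, and with $N=\epsilon T$ for $\nu_1$. Then $H\lesssim\Psi$ and $H_\theta\lesssim\min\{d\log T,\sqrt{\epsilon T}\}$. Apply (2) with $\epsilon=\frac12\min\{\sqrt{d\log T/T},\,T^{-1/3}\}$. Finally, use $\mathrm{Regret}\lesssim\mathrm{RelRegret}/C_\beta$ and $\mathrm{RelRegret}\le T$.

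For (b) and (c) we may assume $d\log T\le T$. Take $\epsilon=\frac12\sqrt{d\log T/T}$. In both priors, let $\theta$ be uniform on the ball of radius $2$. Comparing with the uniform law on the ball of radius $1/T$ about $\theta^*$ gives $H_\theta\lesssim d\log T$.

(b) Keep $P=j(1)/C_\beta$. The set $\mathcal H_\eta$ is covered by $M$ balls of radius $1$ in $\mathrm{dist}$. On the ball centered at $\eta_0$, consider the seminorm $\|v\|=\sup_x|x^\top v|/x^\top\eta_0$. The ball has radius at most $2$ in this seminorm, and $\mathrm{dist}(\eta,\eta')\le e\|\eta-\eta'\|$ within it.

The usual volume bound therefore gives a $1/T$-net of $\mathcal H_\eta$ in $\mathrm{dist}$ with at most $M(CT)^d$ points. The uniform prior on this net has $H\lesssim\log M+d\log T$. Apply (2).

(c) Take $P=\infty$, and let $\eta$ be uniform on the ball of radius $2$. Comparing with the ball of radius $b/T$ about $\eta^*$ gives $H\lesssim d\log(T/b)+\mathbb E\,\#\{t:\beta_t<b\}$. Apply (2). ∎

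### 4.3 Lower Bounds

We use two standard facts. First, suppose two instances share their context rule. Then the relative entropy between their histories is the expected sum of the per-round Bernoulli divergences.

Second, suppose $\ell,\ell'\ge0$ and $\ell(p)+\ell'(p)\ge a$ for every price $p$. By Pinsker's inequality, a price chosen from a history with law $\mathbb P$ or $\mathbb P'$ satisfies
$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le\tfrac12\quad\Longrightarrow\quad\mathbb E\,\ell(p)+\mathbb E'\ell'(p)\ge a/2.\tag{6}
$$

**Theorem 4.5.** Consider the moment model with $2\le s\le d$ and $T\ge Cs$. For every policy, each bound below holds on some instance with i.i.d. contexts.

(a) If $f(0)\ge S(0)$ and $d>T$, then
$$\mathbb E\,\mathrm{Regret}\gtrsim Ks^{\frac{\alpha-1}{2\alpha-1}}T^{\frac{\alpha}{2\alpha-1}}.$$

(b) For every link,
$$\mathbb E\,\mathrm{Regret}\gtrsim Ks^{1-1/\alpha}T^{1/\alpha}.$$

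*Proof.* Put $k=s-1$ and $b=2/K$.

(a) *The instances.* Let
$$
m=\big\lfloor(T/k)^{\alpha/(2\alpha-1)}\big\rfloor,\qquad\lambda=m^{-1/\alpha},\qquad u'=1-(1-\lambda)j(1).
$$
Since $j(1)\le1$, we have $u'\in(0,1]$. Since $T\ge Cs$, we may assume $\lambda\le j(0)/(4j(1))$.

There are $k$ groups of $m$ product types. Type $(g,i)$ has context $\mathbf e_0+\mathbf e_{g,i}$, which fits in dimension $d$ because $km\le T$. Each round draws a type uniformly.

An *ordinary* type has $(u,\beta)=(1,b)$. An *inelastic* type has $(u,\beta)=(u',\lambda b)$. Independently for each group, with probability $\frac12$ all types are ordinary, and otherwise one uniformly chosen type is inelastic. If $I$ is the set of inelastic types, the parameters are
$$
\theta^*=\mathbf e_0-(1-u')\sum_{(g,i)\in I}\mathbf e_{g,i},\qquad \eta^*=b\,\mathbf e_0-(1-\lambda)b\sum_{(g,i)\in I}\mathbf e_{g,i}.
$$
They are $s$-sparse, and every such instance has $\mathbb E\beta_t^{-\alpha}\le b^{-\alpha}(1+\lambda^{-\alpha}/m)\le K^\alpha$.

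*Testing a type is costly.* Write $q=bp$. The ordinary index is $q-1$, and the inelastic index is $\lambda q-u'$. Their difference is $(1-\lambda)(q-j(1))$, which vanishes at the ordinary optimal price. We claim that for all $q\ge0$,
$$
\mathrm{kl}\big(S(q-1),S(\lambda q-u')\big)\lesssim\rho(1,q),\qquad \rho(1,q)+\rho(u',\lambda q)\gtrsim1.\tag{7}
$$

If $q\le j(1)+1$, both indices lie in a fixed compact interval, so the divergence is $\lesssim(q-j(1))^2$. For larger $q$, we have $S(q-1)\le S(\lambda q-u')\le S(-1)$, so the divergence is at most $-\log(1-S(-1))$. Lemma 3.3(2) now gives the first claim.

For the second claim, either $q\ge2j(1)$ or $\lambda q\le j(0)/2$. In each case one of the two losses is bounded below.

*The trade-off.* Fix a group $g$ and the states of all other groups. Let $\mathbb P_0$ be the law when group $g$ is entirely ordinary, and $\mathbb P_i$ the law when $(g,i)$ is inelastic. Let $A_i$ and $A_i'$ be the expected relative regret on type $(g,i)$ under $\mathbb P_0$ and $\mathbb P_i$, respectively.

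By (7), $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\lesssim A_i$. If this divergence exceeds $\frac12$, then $A_i\gtrsim1$. Otherwise, apply (6) in every round to the price that the policy would post for type $(g,i)$. That type arrives with probability $1/(km)$, independently of the past, so $A_i+A_i'\gtrsim T/(km)\ge1$. In either case,
$$
A_i\gtrsim1\qquad\text{or}\qquad A_i'\gtrsim T/(km).
$$

Averaged over the state of group $g$, the regret on that group is therefore
$$
\gtrsim K\sum_{i=1}^m\Big(A_i+\frac{A_i'}{\lambda m}\Big)\gtrsim Km\min\Big\{1,\frac T{k\lambda m^2}\Big\}=Km,
$$
because $\lambda m^2=m^{2-1/\alpha}\le T/k$. Summing over groups gives regret $\gtrsim Kkm$, as claimed.

(b) Draw $x_t=\mathbf e_i$ with probability $1/T$ for each $1\le i\le k$, and $x_t=\mathbf e_0$ otherwise. Let $\theta^*=\sum_{i=0}^k\mathbf e_i$ and $\eta_0^*=b$. Draw the $\eta_i^*$ independently and uniformly from $\{b',2b'\}$, where $b'=b(k/T)^{1/\alpha}$. Then $\mathbb E\beta_t^{-\alpha}\le2b^{-\alpha}\le K^\alpha$.

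Each rare type appears with probability at least $1-1/e$. The price at its first appearance is independent of $\eta_i^*$. By Lemma 3.3(3), that round costs $\gtrsim1/b'$ in expectation. The total is $\gtrsim k/b'$. ∎

We next show that a floor costs more than rescaling predicts.

**Theorem 4.6.** Let $d\ge4$ and $C_\beta\le1/8$. There are sets satisfying Assumption 3.5 on which every policy has, for some parameters and some fixed context sequence,
$$
\mathbb E\,\mathrm{Regret}\gtrsim C_\beta^{-1}\min\big\{T,\ \min\{\sqrt{dT},T^{2/3}\}+\Psi\big\}.
$$

*Proof.* Appendix A.5 proves the bound $C_\beta^{-1}\min\{\sqrt{dT},T^{2/3}\}$ by a standard construction. It remains to prove the bound $C_\beta^{-1}\min\{T,\Psi\}$. We use squares of linear forms, which can magnify successive digits of a parameter while staying nonnegative.

*Parameters.* Set
$$
m=\min\Big\{\Big\lfloor\frac{d-1}3\Big\rfloor,\Big\lfloor\frac{\sqrt T}{C_\beta}\Big\rfloor,T\Big\},\qquad y=\frac{\sqrt T}{mC_\beta}\ge1,\qquad L=\min\Big\{1+\lfloor\log_{32}y\rfloor,\Big\lfloor\frac Tm\Big\rfloor\Big\}.
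$$
If $L=\lfloor T/m\rfloor$, then $mL\ge T/2$. Otherwise $L\gtrsim\log(1+y)$, and either $m\ge d/6$ or $m\ge\sqrt T/(2C_\beta)$. Thus $mL\gtrsim\min\{T,\Psi\}$ in all cases.

Let $n=\lfloor T/(mL)\rfloor$ and $\tau=\tau_0/\sqrt n$, where $\tau_0\le1/96$ is a small constant. Since $n\ge T/(2mL)$ and $\sqrt{2L}\le2^L$,
$$
\sqrt m\,C_\beta\tau16^L\le\tau_032^L/y\le1/3.\tag{8}
$$

*The instances.* Use coordinate $0$ and $m$ blocks of three coordinates. Draw independent fair bits $\omega_{i,l}$ for $i\le m$ and $l\le L$, and put $z_i=\sum_l\omega_{i,l}4^{-l}\in[0,\frac13]$.

Let $\theta^*=\mathbf e_0/2$. Let $\eta^*$ equal $4C_\beta$ in coordinate $0$ and $(1,z_i,z_i^2)/(2\sqrt m)$ in block $i$.

For $a\in[0,\frac13]$, let $x(i,l,a)$ equal $\frac12$ in coordinate $0$, equal $2\sqrt m\,C_\beta\tau16^l(a^2,-2a,1)$ in block $i$, and vanish elsewhere. By (8), all these vectors have norm at most one. Every context and parameter satisfy
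$$
x^\top\theta^*=\tfrac14,\qquad x^\top\eta^*=C_\beta\big(2+\tau16^l(z_i-a)^2\big)>C_\beta .
$$

Run the stages $(i,l)$ in lexicographic order. Stage $(i,l)$ presents $x(i,l,a)$ for $n$ rounds, with $a=\sum_{l'<l}\omega_{i,l'}4^{-l'}$. Leftover rounds are filled arbitrarily. During stage $(i,l)$,
$$
\beta_t=C_\beta(2+\tau v^2)\in[2C_\beta,4C_\beta],\qquad v=\sum_{l'\ge l}\omega_{i,l'}4^{l-l'}\in[0,\tfrac43].
$$
In particular, the index of every admissible price lies in $[-1,8j(1)]$.

*Each stage costs a constant.* Flip the bit $\omega_{i,l}$. The contexts through stage $(i,l)$ do not change. Up to that time, indices change only in the stages $(i,l')$ with $l'\le l$, and there by $\lesssim\tau4^{l'-l}$. The divergence between the histories is thus
$$
\lesssim n\tau^2\sum_{l'\le l}16^{l'-l}\lesssim\tau_0^2,
$$
which is at most $\frac12$ for small $\tau_0$.

In stage $(i,l)$, the two values of $v^2$ differ by at least $1$. The two sensitivities therefore have ratio at least $1+\tau/4$. By Lemma 3.3(3) and (6), the stage has average relative regret $\gtrsim n\tau^2\gtrsim1$. Summing over stages gives regret $\gtrsim mL/C_\beta$. ∎

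Theorem 4.6 concerns the worst feature set. The next bound applies to every one.

**Theorem 4.7.** Take any sets satisfying Assumption 3.5 with $M\ge16$. Against adaptively chosen contexts, every policy has worst-case
$$
\mathbb E\,\mathrm{RelRegret}\gtrsim\min\{\log M,\ T/d^3\},
$$
even if $\theta^*$ is known.

Together with Theorem 4.2(b), this shows that the minimax relative regret is $\Theta(\log M)$ whenever $\sqrt{dT\log T}\le\log M\le T/d^3$. The constants depend only on the link. The geometric step is the following lemma, proved in Appendix A.6.

**Lemma 4.8 (splitting).** Let $\pi$ be a distribution on a subset of $\mathcal H_\eta$ with pairwise distances at least $1$. Suppose no atom of $\pi$ exceeds $\frac12$, and put $\tau=1/(4d)$. Then some $x\in\mathcal H_x$ and $b>0$ satisfy
$$
\pi(x^\top\eta\le b)\ge\tau,\qquad \pi\big(x^\top\eta\ge(1+\tau)b\big)\ge\tau .
$$

*Proof of Theorem 4.7.* Fix $\theta^*$ and draw $\eta^*$ uniformly from a separated set of size $M$. Let $\pi_t$ be the posterior before round $t$. If no atom of $\pi_t$ exceeds $\frac12$, the adversary presents the context from Lemma 4.8. Otherwise it presents a fixed context. By conditioning on its random seed, we may take the policy to be deterministic.

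In a round of the first kind, Lemma 3.3(3) shows that every price has posterior expected loss $\gtrsim\tau^3$. If each round is of this kind with probability at least $\frac12$, the expected relative regret is $\gtrsim T/d^3$.

Otherwise, for some $t$, the posterior has an atom above $\frac12$ with probability at least $\frac12$. Such a posterior has entropy at most $\log2+\frac12\log M$. The mutual information therefore satisfies
$$
I(\eta^*;D_1,\dots,D_{t-1})\ge\tfrac14\log(M/4)\gtrsim\log M .
$$

The optimal sale probability $S(j(u_i)-u_i)$ in round $i$ is determined by the past. Using it as the reference law in the chain rule gives
$$
I(\eta^*;D_1,\dots,D_{t-1})\le\mathbb E\sum_{i<t}\mathrm{kl}\big(S(\beta_ip_i-u_i),\,S(j(u_i)-u_i)\big)\lesssim\mathbb E\sum_{i<t}\rho_i .
$$
The last step uses $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ and Lemma 3.3(2). ∎

## 5 Discussion

**Polytopes and curved sets.** Suppose $\mathcal H_x$ consists of points $x_1,\dots,x_m$, or is their convex hull. Consider the halfspaces $\{\eta:x_i^\top\eta>e^{-l}\}$ for $1\le l\le\lceil\log(1/C_\beta)\rceil$. Parameters in the same cell of this arrangement are at distance less than one, so
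$$
\log M\le d\log\big(1+m\lceil\log(1/C_\beta)\rceil\big).
$$

For comparison, take the construction of Theorem 4.6 with one block, $\tau=1$, and the largest $L$ with $C_\beta16^L\le\frac13$. Level-$L$ contexts separate any two parameters that differ in their first $L-2$ bits. Hence $\log M\gtrsim\log(1/C_\beta)$ for small $C_\beta$, already in dimension four.

**The threshold.** The condition $f(0)\ge S(0)$ reflects the normalization $u_t\in[0,1]$. It says that the most popular product, optimally priced, sells at least as often as the least popular product given away.

The phenomenon also occurs under Euclidean norm bounds. If $f(0)\ge2S(0)$, repeat the proof of Theorem 4.5(a) with $k=1$ and ordinary value $u=\frac12$. Dividing the contexts by $\sqrt2$ and multiplying the parameters by $\sqrt2$ puts all vectors in the unit ball.

**Limitations.** PwD integrates over the parameter space, and we make no claim about its running time. A factor $\sqrt{\log T}$ remains in the $\sqrt{dT}$ term of (1). When $f(0)\ge S(0)$, we settle the exponent of $T$ for $d>T$ and, if $\alpha\le2$, for fixed $d$. We do not determine the transition between these regimes.

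## 6 Conclusion

An elasticity floor can be replaced by a second-moment bound, while keeping $\sqrt T$ regret, in fixed dimension or when the noise is large. In sparse high-dimensional problems with small noise, no finite moment is enough. When the floor is kept, regret is proportional to $1/C_\beta$ only until the term $\Psi$ dominates.

## Appendix A: Proof Details

Throughout, $f_0=\min_{[-1,W]}f>0$.

### A.1 Proof of Lemma 3.3

The hazard rate $h=f/S$ is positive, $C^1$ and nondecreasing. We have
$$\partial_q\big[qS(q-u)\big]=S(q-u)\big(1-qh(q-u)\big),$$
and $qh(q-u)$ increases strictly from $0$ to $\infty$. Revenue is therefore unimodal, and its maximizer solves $j\,h(j-u)=1$. Implicit differentiation gives $j'=jh'/(h+jh')\in[0,1)$. Taking $q=u=1$ shows that $j(1)>1$ exactly when $h(0)<1$.

The second derivative of revenue at $j(u)$ is $-S\cdot(h+jh')<0$. By compactness of $[0,1]$, we get $\rho\asymp(q-j(u))^2$ on a neighborhood of $j(u)$ of fixed size. Unimodality and $\rho\le1$ give part 2.

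For part 3, if $q\le j(u)/(1+\tau/2)$, then $j(u)-q\ge j(u)\tau/3$. Otherwise $q'-j(u)\ge j(u)\tau/3$. Apply part 2. ∎

### A.2 Proof of Lemma 4.3

By construction, $\bar p_t>j(0)$ implies $\hat w_t\le a_t$, and $\bar p_t<P$ implies $\hat w_t\ge a_t$.

If $w_t\ge W$, then $\bar p_t>j(0)$. Hence $\hat w_t\le a_t\le W-1$ and $|\Delta_t|\ge1$.

Now let $|\Delta_t|<1$, so that $\Delta_t=\hat w_t-w_t$. The optimal index $w_t^*=j(u_t)-u_t$ satisfies $|a_t-w_t^*|\le|\delta_t|$, and the optimal price lies in $[j(0),P]$.

- If $w_t>w_t^*$, then $\bar p_t>j(0)$, so $w_t-w_t^*\le w_t-\hat w_t+|\delta_t|$.
- If $w_t<w_t^*$, then $\bar p_t<P$, so $w_t^*-w_t\le\hat w_t-w_t+|\delta_t|$.

Since $w_t-w_t^*=\beta_t\bar p_t-j(u_t)$, the second claim follows. The last claim follows from Lemma 3.3(2), because a discount round has $\rho_t\le1$. ∎

### A.3 Proof of Lemma 4.4

Both multipliers have the form $1+\kappa g(\hat z-z(\phi))$ with $|g|\le1$. For either distribution, their product over time is a probability density with respect to the prior. The Donsker–Varadhan inequality thus gives, on every sample path,
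$$
\mathbb E_Q\sum_{\text{updates}}\log\big(1+\kappa g(\hat z-z(\phi))\big)\le\mathrm{KL}(Q\,\|\,\text{prior}).\tag{9}
$$

Let $z^*$ be the true value of the predicted quantity, and put $r=\hat z-z^*$ and $v=z(\phi)-z^*$. Let $\bar g$ be the conditional mean of $g$ just before demand is observed. Suppose that for some $y$,
$$
\bar gr\ge cr^2-Cy^2,\qquad|\bar g|\le C(|r|+|y|).\tag{10}
$$
We have $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$. By Young's inequality, for small $\kappa$ the conditional mean of the logarithm in (9) is at least
$$
\kappa\bar g(r-v)-\kappa^2(r-v)^2\ge\kappa\big(\tfrac c2r^2-C'y^2-C'v^2\big).\tag{11}
$$

*Updates of $\mu$.* Here $z^*=\min\{w_t,W\}$, $r=\Delta_t$ and $\bar g=S(w_t)-S(\hat w_t)$. Monotonicity of $S$ gives $\bar gr\ge f_0\Delta_t^2$. Also $|\bar g|\lesssim|\Delta_t|$, using Lemma 4.3 when $w_t\ge W$. So (10) holds with $y=0$.

Next, $|v|\lesssim\zeta_t$. This is clear when $\zeta_t>\frac12$. Otherwise $x_t^\top\eta\ge\beta_t/2$. If $\beta_t\bar p_t\ge2W+2$, then $z(\phi)=z^*=W$. If not, then $|v|\le(2W+3)\zeta_t$.

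These updates occur with probability at least $\frac12$. Combining (9) and (11) gives $\mathbb E\sum_t\Delta_t^2\lesssim H$.

*Updates of $\nu$.* Here $z^*=u_t$, $r=\delta_t$ and $|v|\le\xi_t$. We have
$$
\bar g=\Big[S\big(\tfrac{\hat w_t-\hat u_t}2\big)-S\big(\tfrac{\hat w_t-u_t}2\big)\Big]+\Big[S\big(\tfrac{\hat w_t-u_t}2\big)-S\big(\tfrac{w_t-u_t}2\big)\Big].
$$
The first bracket equals $\delta_tf(a)/2$ for some $a\in[-1,W]$. The second is $\lesssim|\Delta_t|$ in absolute value. So (10) holds with $y=\Delta_t$.

These updates occur with probability $\epsilon_t$, so (9) and (11) give the second bound. ∎

### A.4 Proof of Theorem 4.1(c)

Use the tuning of part (b) with $s=d$. We add *free* rounds at price zero, in which $D_i\sim\mathrm{Ber}(S(-u_i))$, and build a confidence set as in Filippi et al. (2010). With sums over past free rounds, let
$$
V=I+\sum_ix_ix_i^\top,\qquad g(\theta)=\sum_ix_i\big(D_i-S(-x_i^\top\theta)\big),\qquad\Gamma=d\log(1+T)+2\log T .
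$$

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable $x_i$ and conditionally centered $1$-sub-Gaussian $\varepsilon_i$, it states that with probability at least $1-\delta$, at all times,
$$\Big\|\sum_ix_i\varepsilon_i\Big\|_{V^{-1}}^2\le\log\det V+2\log(1/\delta).$$
Here $\det V\le(1+T)^d$. So with probability at least $1-1/T$, the parameter $\theta^*$ always belongs to
$$
\mathcal C_t=\big\{\theta\in[-1,1]^d:\ x_i^\top\theta\in[0,1]\text{ for all }i\le t,\ \ \|g(\theta)\|_{V^{-1}}^2\le\Gamma\big\}.
$$

Let $I_t$ be the smallest interval containing $\{x_t^\top\theta:\theta\in\mathcal C_t\}$, or $\{0\}$ if $\mathcal C_t$ is empty. If its length exceeds $j(0)/4$, make the round free. Otherwise run a step of PwD, clipping $U_t$ to $I_t$.

For $\theta,\theta'\in\mathcal C_t$ and $v=\theta-\theta'$,
$$
f_0\big(\|v\|_V^2-4d\big)\le v^\top\big(g(\theta')-g(\theta)\big)\le2\sqrt\Gamma\,\|v\|_V .
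$$
Hence $\|v\|_V^2\lesssim\Gamma$. A free round therefore has $\|x_t\|_{V^{-1}}^2\gtrsim1/\Gamma$, and raises $\log\det V$ by $\gtrsim1/\Gamma$. It follows that there are $\lesssim\Gamma^2$ free rounds.

The expected number of rounds with $u_t\notin I_t$ is at most one. By (3), these rounds and the free rounds together cost $\lesssim KT^{1/\alpha}\Gamma^{2-2/\alpha}$.

Whenever $u_t\in I_t$, the new clipping preserves $|U_t-u_t|\le\xi_t$. Lemma 4.4 therefore holds on the non-free rounds, with $H$ and $H_\theta$ increased by $O(1)$.

On non-free rounds with $u_t\in I_t$, we have $|\delta_t|\le j(0)/4$. Lemma 4.3 then gives (4) with $\Delta_0=\frac14\min\{1,j(0)\}$. The argument of part (b) bounds the regret of these rounds. ∎

### A.5 The remaining term of Theorem 4.6

We follow Broder and Rusmevichientong (2012) and Xu and Wang (2023), keeping track of the norm constraints. Let
$$m=\min\{d-1,\lfloor T^{1/3}\rfloor\},\qquad n=\lfloor T/m\rfloor\ge m^2,\qquad \tau=\tau_0n^{-1/4},\qquad q_0=j(\tfrac14).$$
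For independent fair bits $\omega_i$, set
$$
\theta^*=\tfrac12\mathbf e_0+2q_0\tau\sum_{i=1}^m\omega_i\mathbf e_i,\qquad\eta^*=4C_\beta\Big(\mathbf e_0+\tau\sum_{i=1}^m\omega_i\mathbf e_i\Big).
$$
Since $m\tau^2\le\tau_0^2$, both have norm at most one for small $\tau_0$.

Stage $i$ presents $(\mathbf e_0+\mathbf e_i)/2$ for $n$ rounds. With $q=2C_\beta p\le4j(1)$, the index is $q-\frac14+\omega_i\tau(q-q_0)$. The optimal $q$ is $q_0$ when $\omega_i=0$. When $\omega_i=1$, it is
$$\frac{j(\frac14+q_0\tau)}{1+\tau}\le q_0-c\tau,$$
because $\max_{[0,1]}j'<1$. The two losses therefore sum to $\gtrsim\tau^2$ at every price.

Fix the other bits. Let $A$ and $A'$ be the expected relative regrets of stage $i$ under $\omega_i=0$ and $\omega_i=1$. The divergence from the first history to the second, through that stage, is $\lesssim\tau^2A$. If it exceeds $\frac12$, then $A\gtrsim\sqrt n$. Otherwise (6) gives $A+A'\gtrsim n\tau^2\gtrsim\sqrt n$.

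Summing over stages gives regret $\gtrsim m\sqrt n/C_\beta\gtrsim C_\beta^{-1}\min\{\sqrt{dT},T^{2/3}\}$. ∎

### A.6 Proof of Lemma 4.8

Suppose no such pair $(x,b)$ exists. For each $x$, let $b(x)$ be the least $b$ with $\pi(x^\top\eta\le b)\ge\tau$. Then every $y$ in the bounded set $Y=\{x/b(x):x\in\mathcal H_x\}$ satisfies
$$
\pi(y^\top\eta<1)<\tau,\qquad\pi(y^\top\eta\ge1+\tau)<\tau .
$$

Choose a basis $y_1,\dots,y_k\in Y$ of the span of $Y$ whose absolute determinant is at least half the supremum over such bases. By Cramer's rule, every $y\in Y$ is a combination of the $y_i$ with coefficients in $[-2,2]$.

Let $E$ be the set of support points with $1\le y_i^\top\eta<1+\tau$ for all $i$. Then $\pi(E)>1-2d\tau=\frac12$, so $E$ contains at least two points.

Fix $y\in Y$. On $E$, the value $y^\top\eta$ varies by at most $2d\tau=\frac12$. It is at least $1$ somewhere on $E$, because $\pi(y^\top\eta<1)<\frac12$. Hence it is at least $\frac12$ throughout $E$, and any two of its values have ratio at most $2$.

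Thus $E$ has diameter at most $\log2<1$ in $\mathrm{dist}$, contradicting the separation of the support. ∎
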